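\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vech}{vech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Efficient estimation of the multivariate Hodrick-Prescott model with unknown noise distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate Hodrick-Prescott filter depends on two unknown covariance matrices. Poloni and Sbrana proposed to estimate them by the META method, and proved that it is consistent and asymptotically normal. We construct an estimator that has these properties under the same assumptions: fixed dimension, i.i.d.\ noises with positive definite covariances and, for normality, finite fourth moments. Its asymptotic covariance never exceeds that of META or that of the multivariate Gaussian quasi-likelihood estimator. For every non-Gaussian noise law it improves strictly on each of them in some direction, and the gain can be arbitrarily large. We then prove that the estimator is locally asymptotically minimax when the noise law is unknown. This needs two further conditions: the characteristic function of three consecutive second differences vanishes on no open set, and the noises satisfy a nondegeneracy condition, which is automatic if they are independent or have a joint density.
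\end{abstract}

\section{Introduction}
The filter of Hodrick \& Prescott (1997) is the optimal linear trend estimator in the smooth-trend model, where a twice integrated noise is observed together with a second noise (see Harvey (1989)). For a system of series, the filter is determined by the covariance matrices of the two noises. Poloni \& Sbrana (2015) obtained the reduced form of this system explicitly and estimated it by ``Moment Estimation Through Aggregation'' (META), a method from Poloni \& Sbrana (2014) that fits Gaussian likelihoods to scalar aggregates. Their main theorem states that META is consistent, and asymptotically normal if fourth moments exist. The noises are not assumed to be normal. The theorem does not say how accurately the parameters can be estimated in this model.

The usual benchmark is the multivariate Gaussian quasi-maximum likelihood (QML) estimator, whose limit theory is due to Dunsmuir (1979) and Hosoya \& Taniguchi (1982). It is efficient for Gaussian noises. Related efficiency results for Gaussian signals in noise are in Bibinger et al.\ (2014) and Holtz (2018). When there are as many shocks as series, non-normality can be exploited (Kreiss (1987), Chen \& Bickel (2006), Velasco (2020)), and the efficient procedures estimate the density of the shocks from residuals. Here there are twice as many shocks as series, so such residuals do not exist. For latent variables of unknown law, Forneron (2023) and Arga\~naraz \& Escanciano (2025) provide methods of estimation and inference. Gassiat, Rousseau \& Vernet (2018) and Moss \& Rousseau (2024) obtain efficiency when the latent state takes finitely many values. We are not aware of an efficiency bound, or of an efficient estimator, for the smooth-trend model with unknown noise law.

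This paper provides both, under the two conditions (C1) and (C2) stated below. We aggregate the data across series and across dates. The characteristic functions of the aggregates satisfy polynomial identities that do not depend on the noise law, and we use the sample errors in these identities to correct the sample autocovariances. Without (C1) and (C2), that is, under the assumptions of Poloni \& Sbrana (2015) alone, the resulting estimator is asymptotically at least as accurate as META and QML. It improves strictly on both for every non-Gaussian law.

Identities of this kind go back to Kotlarski (1967); see also Bonhomme \& Robin (2010). Using ever more restrictions to gain efficiency is a classical idea too (Chamberlain (1987), Carrasco \& Florens (2000), Portier \& Segers (2019)), and Chen \& Santos (2018) describe its geometry. The main work here is to prove that our restrictions leave no information unused, although the noises may have no density and their characteristic function may have zeros. We also give an example in which the gain over QML is arbitrarily large.

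\section{Theoretical results}
The model is
\begin{equation}\label{model}
y_t=\mu_t+\epsilon_t,\qquad \mu_{t+1}=\mu_t+\beta_t,\qquad \beta_{t+1}=\beta_t+\xi_t,
\end{equation}
with vectors of fixed dimension $d$. The pairs $(\epsilon_t,\xi_t)$ are i.i.d.\ with mean zero, $\E[\xi_t\epsilon_t']=0$, and positive definite covariances $\Sigma_\epsilon,\Sigma_\xi$. The two noises need not be independent of each other. Put $\zeta_t=\epsilon_t+\xi_t$ and let $P$ be the law of $Y_t=(\epsilon_t,\zeta_t)$. The data are the second differences
\[
z_t=y_t-2y_{t-1}+y_{t-2}=\epsilon_t-2\epsilon_{t-1}+\zeta_{t-2},\qquad t=1,\dots,N.
\]
We write $\cP$ for the set of these laws with finite fourth moments. It carries the Wasserstein distance $W_4$, so convergence in $\cP$ means weak convergence together with convergence of $\E|Y_t|^4$.

Let $\sigma=(\vech\Sigma_\epsilon,\vech\Sigma_\xi)$. The covariance of $Y_t$ is a linear function $\Sigma_Y(\sigma)$. The autocovariance generating function of $z_t$, in the backshift variable $L$, is also linear in $\sigma$:
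\[
\Gamma(L)=p(L)\Sigma_\epsilon+\Sigma_\xi=\sum_i\sigma_i\Gamma^{(i)}(L),\qquad p(L)=(L-1)^4/L^2 .
\]
By Poloni \& Sbrana (2015), Proposition~2, the reduced form $z_t=(I+\Theta_1L+\Theta_2L^2)\eta_t$, $\var\eta_t=\Omega$, has
\begin{equation}\label{reduced}
\Theta_1=\theta(\Sigma_\xi\Sigma_\epsilon^{-1}),\qquad \Theta_2=-\Theta_1(4I+\Theta_1)^{-1},\qquad \Omega=\Theta_2^{-1}\Sigma_\epsilon,
\end{equation}
where $\theta(\delta)=-2+\frac12\sqrt{-2\delta+2\sqrt{\delta^2+16\delta}}$. This function is analytic near $(0,\infty)$. Hence the vector $\vartheta$ of entries of $(\Theta_1,\Theta_2,\Omega)$ is a smooth function of $\sigma$, whose Jacobian we denote by $J$. Conversely,
\begin{equation}\label{inverse}
\Sigma_\xi\Sigma_\epsilon^{-1}=-(\Theta_1+2I)^4\,[\Theta_1(\Theta_1+4I)]^{-1}.
\end{equation}
In the rest of this section $P\in\cP$.

\subsection{Restrictions on the aggregated series}
With $Z=\frac12(z_2z_0'+z_0z_2')$, define
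\[
m=\bigl(\vech Z,\ \vech(z_0z_0'-6Z)\bigr),\qquad g=(z_2+\tfrac12z_1)(z_0+2z_{-1})'.
\]
Then $\E m=\sigma$. The first factor of $g$ is $\xi_0$ plus terms in $Y_{-1},Y_1,Y_2$, and the second is $\epsilon_0$ plus terms in $Y_{-2},Y_{-3}$. So $g$ is $\xi_0\epsilon_0'$ plus products of noises with different dates, and $\E g=0$.

For a finitely supported sequence $u=(u_t)$ in $\R^d$, let
\[
e_u=\exp\Bigl(i\sum_tu_t'z_t\Bigr),\qquad \Phi(u)=\E e_u,\qquad v_t(u)=(u_t-2u_{t+1},\,u_{t+2}).
\]
Since $\sum_tu_t'z_t=\sum_tv_t(u)'Y_t$, we have $\Phi(u)=\prod_t\varphi(v_t(u))$, where $\varphi$ is the characteristic function of $P$. We denote short sequences by listing their consecutive entries. For instance,
\begin{equation}\label{three}
\Phi(u_0,u_1,u_2)=\varphi(0,u_0)\,\varphi(-2u_0,u_1)\,\varphi(u_0-2u_1,u_2)\,\varphi(u_1-2u_2,0)\,\varphi(u_2,0).
\end{equation}

Two lists of sequences $(u^1,\dots,u^l)$ and $(w^1,\dots,w^l)$ form a \emph{balanced pair} $R$ if the nonzero vectors $v_t(u^j)$, over all $t$ and $j$, are the same as the nonzero vectors $v_t(w^j)$, counted with multiplicity. Lists of unequal length are padded with zero sequences. Whatever the noise law, a balanced pair satisfies
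\begin{equation}\label{restr}
\prod_j\Phi(u^j)-\prod_j\Phi(w^j)=0 .
\end{equation}
One example is $\Phi(u+w)=\Phi(u)\Phi(w)$, when $u$ ends at least three dates before $w$ begins. Another, which can be checked with \eqref{three}, is
\[
\Phi(a+2c,c,b)\,\Phi(2c,c,0)\,\Phi(a)\,\Phi(b)=\Phi(a+2c,c,0)\,\Phi(2c,c,b)\,\Phi(a,0,b).
\]
The linearization of \eqref{restr} is the bounded, centered variable
\begin{equation}\label{cR}
c_R=\sum_j\Bigl(e_{u^j}\prod_{j'\ne j}\Phi(u^{j'})-e_{w^j}\prod_{j'\ne j}\Phi(w^{j'})\Bigr).
\end{equation}

For real square integrable functions $f,h$ of finitely many $z_t$, let $h_t$ be the shift of $h$ by $t$ dates, and let
\[
\ip{f,h}=\sum_t\cov(f,h_t),\qquad \|h\|^2=\ip{h,h}.
\]
Identifying functions at distance zero and completing gives a Hilbert space $\cH$. We extend the bracket bilinearly to complex functions and entrywise to matrices. Let $\cC\subset\cH$ be the closed span of the entries of $z_0$ and $g$ and of the real and imaginary parts of all $c_R$.

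Pairs with rational entries suffice to span $\cC$. Indeed, once the supports and the matching of the vectors $v_t$ are fixed, balance is a homogeneous linear system with integer coefficients. Its rational solutions are dense, and $c_R$ is continuous in the entries.

Let $s^*$ be the entrywise projection of $m$ on $\cC^\perp$, and set
\begin{equation}\label{bound}
\Xi(P)=\ip{s^*,s^{*\prime}},\qquad V(P)=J\,\Xi(P)\,J'.
\end{equation}
We will show that $V(P)$ is the efficiency bound. For each vector $x$, the number $x'\Xi(P)x$ is the infimum of $\|x'm-h\|^2$ over finite combinations $h$ of the generators of $\cC$. For fixed coefficients this norm is continuous in $P$, so $x'\Xi(P)x$ is upper semicontinuous.

Some of our statements use the following conditions.
\begin{itemize}
\item[(C1)] The characteristic function of $(z_1,z_2,z_3)$ does not vanish identically on any nonempty open set.
\item[(C2)] If $\xi_0'(b+B\epsilon_0)=0$ almost surely for a vector $b$ and a matrix $B$, then $b=0$ and $B=0$.
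\end{itemize}
Condition (C1) holds if $\varphi$ has no zeros, as for Student, Laplace and all infinitely divisible laws. By analyticity it also holds if $P$ has an exponential moment, as for all bounded noises. Condition (C2) holds if $P$ has a density, or if $\epsilon_0$ and $\xi_0$ are independent.

\subsection{Completeness of the restrictions}
We now show that every element of $\cC^\perp$ acts like a derivative with respect to the noise law.

Let $\cA$ be the algebra of Fourier transforms of complex measures $\chi$ with $\int(1+|y|^2)\,d|\chi|<\infty$. A function is \emph{locally in} $\cA$ if it agrees near each point with an element of $\cA$. Such functions are $C^2$, and they include all $C^\infty$ functions. The property is preserved by affine substitutions, and by integrating some of the variables against a smooth function of compact support. By Wiener's lemma for polynomial weights, it is also preserved by taking reciprocals where the function is nonzero (see Reiter \& Stegeman (2000)). A compactly supported function that is locally in $\cA$ belongs to $\cA$, by a partition of unity.

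If $h$ depends on $z_1,\dots,z_n$ only, its shifts split into $n+2$ i.i.d.\ subsequences, so $\|h\|^2\le(n+2)\var h$. By the Riesz theorem, for each $s\in\cH$ there is therefore a centered function $S_n$ of $z_1,\dots,z_n$ such that
\begin{equation}\label{riesz}
\ip{s,h}=\E[S_nh]\quad\text{for all such }h,\qquad \E S_n^2\le(n+2)\|s\|^2 .
\end{equation}

\begin{Proposition}\label{complete}
Let $s\in\cC^\perp$, $\dot\sigma=\ip{s,m}$ and $\dot\Phi(u)=\ip{s,e_u}$.
\begin{enumerate}
\item[(a)] We have $\sum_j\ip{s,z_0z_{-j}'}L^j=\sum_i\dot\sigma_i\Gamma^{(i)}(L)$.
\item[(b)] Under {\rm(C1)} there is a function $\dot\varphi$ on $\R^{2d}$, locally in $\cA$, such that $\dot\varphi(-v)=\overline{\dot\varphi(v)}$, $\dot\varphi(v)=-\frac12v'\Sigma_Y(\dot\sigma)v+o(|v|^2)$ as $v\to0$, and for all $u$
\begin{equation}\label{leibniz}
\dot\Phi(u)=\sum_t\dot\varphi(v_t(u))\prod_{t'\ne t}\varphi(v_{t'}(u)).
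\end{equation}
\end{enumerate}
\end{Proposition}

\begin{proof}
By \eqref{riesz} and the Cauchy-Schwarz inequality, $\dot\Phi$ belongs to $\cA$ on each space of sequences with a given finite support. Put $\Lambda=\dot\Phi/\Phi$ where $\Phi\ne0$. For a balanced pair on which $\Phi$ does not vanish, $\ip{s,c_R}=0$ says that $\sum_j\Lambda(u^j)=\sum_j\Lambda(w^j)$.

If $\Phi(u)\ne0$, let $[u]$ be the formal sum of the nonzero $v_t(u)$ in the free abelian group on $\{v\ne0:\varphi(v)\ne0\}$. Every integer relation among the $[u]$ is a balanced pair. Hence $[u]\mapsto\Lambda(u)$ defines a homomorphism on the subgroup that they generate. It extends to the whole group, because $\mathbb C$ is divisible. We obtain a function $\dot K$ on $\{\varphi\ne0\}$ with $\dot K(0)=0$ and
\begin{equation}\label{additive}
\Lambda(u)=\sum_t\dot K(v_t(u))\qquad\text{whenever }\Phi(u)\ne0 .
\end{equation}
Set $A(a)=\dot K(a,0)$ and $B(b)=\dot K(0,b)$. Listing the vectors $v_t$ as in \eqref{three}, we find
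\begin{align}
B(a)+A(a)+A(-2a)&=\Lambda(a),\label{id1}\\
\dot K(a,b)-A(a)-B(b)&=\Lambda(a,0,b)-\Lambda(a)-\Lambda(b),\label{id2}\\
A(a-2b)-A(a)-A(-2b)&=\Lambda(a,b)-\Lambda(a)-\Lambda(-2a,0,b)+\Lambda(-2a),\label{id3}
\end{align}
wherever the right-hand sides are defined. By \eqref{id3}, the function $D(a,c)=A(a+c)-A(a)-A(c)$ is $C^2$ on an open set $O$ containing $0$.

We first make $\dot K$ regular near $0$, by a variant of the dyadic argument of Hyers (1941). Since $D(a,0)=D(0,c)=0$, we have $D(a,c)=O(|a||c|)$ near $0$. Moreover,
\[
2^{n-1}A(2^{1-n}a)-2^nA(2^{-n}a)=2^{n-1}D(2^{-n}a,2^{-n}a).
\]
So $\alpha(a)=\lim_n2^nA(2^{-n}a)$ exists for every $a$, and $\alpha$ is additive because $2^nD(2^{-n}a,2^{-n}c)\to0$. Subtracting $\alpha(a+b)$ from $\dot K(a,b)$ preserves \eqref{additive}, as the second differences of $u$ sum to zero. After this subtraction,
\[
A(a)=\sum_{n\ge1}2^{n-1}D(2^{-n}a,2^{-n}a)
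\]
near $0$. The terms and their first two derivatives are $O(2^{-n})$. Thus $A$ is $C^2$ near $0$, with $\nabla A(0)=0$. By \eqref{id1} and \eqref{id2}, $\dot K$ is $C^2$ near $0$. Its gradient at $0$ vanishes, since $\ip{s,z_0}=0$ gives $\nabla\Lambda(0)=0$. Replacing $\dot K(v)$ by $\frac12(\dot K(v)+\overline{\dot K(-v)})$ keeps all these properties, and makes $\dot\Sigma=-\nabla^2\dot K(0)$ real.

The second order terms of \eqref{additive} now read
\[
\Bigl\langle s,\Bigl(\sum_tu_t'z_t\Bigr)^2\Bigr\rangle=\sum_tv_t(u)'\dot\Sigma\,v_t(u).
\]
Thus the brackets $\ip{s,z_tz_{t'}'}$ are given by the formulas for the autocovariances of $z_t$, with $\dot\Sigma$ in place of $\var Y_t$. In the coordinates $(\epsilon,\xi)$, the off-diagonal block of $\dot\Sigma$ is $\ip{s,g}=0$. The diagonal blocks are then given by $\ip{s,m}$. Hence $\dot\Sigma=\Sigma_Y(\dot\sigma)$, which proves (a).

Assume (C1). By \eqref{three}, the zero sets of $\varphi$, $\varphi(\cdot,0)$ and $\varphi(0,\cdot)$ are nowhere dense. It follows that $O$ is dense, and that $\{\Phi\ne0\}$ is dense among the sequences supported on any given interval. If $(a,c)\in O$ and $a$ is small, the identity $A(\cdot+c)=A(\cdot)+A(c)+D(\cdot,c)$ shows that $A$ is continuous near $a+c$. These points $a+c$ form a dense open set. By \eqref{id1} and \eqref{id2}, $B$ and $\dot K$ are also continuous on dense open subsets of $\R^d$ and $\R^{2d}$.

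Fix $v^*\in\R^{2d}$. For $v=(a,b)$ and $x\in\R^{3d}$, consider the sequence $u=u(v,x)$ with $(u_{-1},\dots,u_3)=(x_1,a+2x_2,x_2,b,x_3)$. It has $v_0(u)=v$, and the other vectors $v_t(u)$ that can be nonzero are
\[
(0,x_1),\ \ (-2x_1,a+2x_2),\ \ (x_1-2a-4x_2,x_2),\ \ (x_2-2b,x_3),\ \ (b-2x_3,0),\ \ (x_3,0).
\]
As functions of $x$ alone, the first maps onto $\{0\}\times\R^d$, the next three onto $\R^{2d}$, and the last two onto $\R^d\times\{0\}$. So there is $x^*$ such that, near $(v^*,x^*)$, the six functions $\dot K(v_t(u))$ are continuous and $\Pi(u)=\prod_{t\ne0}\varphi(v_t(u))$ is nonzero. In this neighborhood, when $\varphi(v)\ne0$, \eqref{additive} gives
\[
\varphi(v)\dot K(v)=\frac{\dot\Phi(u)}{\Pi(u)}-\varphi(v)\sum_{t\ne0}\dot K(v_t(u)).
\]
Integrate in $x$ against a smooth probability density supported close to $x^*$. The first term on the right yields a function of $v$ that is locally in $\cA$. Each $\dot K(v_t(u))$ yields a $C^\infty$ function of $v$, because by surjectivity a change in $v$ can be absorbed in a translation of $x$.

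So near every $v^*$, the function $\varphi\dot K$ agrees on the dense set $\{\varphi\ne0\}$ with an element of $\cA$. Its continuous extension $\dot\varphi$ is locally in $\cA$, and has the required symmetry and expansion. Finally, \eqref{leibniz} is \eqref{additive} when $\Phi(u)\ne0$, and it extends to all $u$ by continuity.
\end{proof}

\subsection{Comparison with the Gaussian likelihood}
Let $M(L)=\sum_jM_jL^j$ be a symmetric matrix whose entries are real rational functions of $p(L)$ without poles on the unit circle. Its coefficients decay exponentially, so $F[M]=\sum_jz_0'M_jz_{-j}$ belongs to $\cH$. We write $\oint$ for the average over the unit circle.

We recall the standard expansion of the QML estimator (Dunsmuir (1979), Hosoya \& Taniguchi (1982)). Its error in estimating $\sigma$ is, up to $o_P(N^{-1/2})$, the centered sample mean of
\[
f=\mathcal I^{-1}\bigl(\tfrac12F[\Gamma^{-1}\Gamma^{(i)}\Gamma^{-1}]\bigr)_i,\qquad \mathcal I_{ij}=\tfrac12\oint\tr(\Gamma^{-1}\Gamma^{(i)}\Gamma^{-1}\Gamma^{(j)}).
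\]
META applies the scalar QML estimator to each series and to each sum of two series, and recovers $\Sigma_\epsilon,\Sigma_\xi$ by polarization. Its expansion $f$ is obtained from the scalar ones in the same way. For both estimators and every vector $x$,
\begin{equation}\label{fisher}
x'f=F[M]\quad\text{for some $M$ as above with}\quad\oint\tr(M\Gamma^{(i)})=x_i\ \text{ for all }i.
\end{equation}
Since $\mathcal I$ is invertible, these equations have only one solution of the form
\begin{equation}\label{qmlform}
M=\Gamma^{-1}(pX_1+X_0)\Gamma^{-1},\qquad X_0,X_1\text{ constant and symmetric}.
\end{equation}
We denote the two asymptotic covariances $J\ip{f,f'}J'$ by $V_{\rm QML}$ and $V_{\rm META}$. Inequalities between symmetric matrices refer to the positive semidefinite order.

\begin{Proposition}\label{compare}
For every $P\in\cP$ we have $V\le V_{\rm QML}$ and $V\le V_{\rm META}$. If $P$ is Gaussian, then $V=V_{\rm QML}$. Otherwise, the diagonal blocks of $V_{\rm QML}-V$ and of $V_{\rm META}-V$ corresponding to $\Theta_1$ are both nonzero.
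\end{Proposition}

\begin{proof}
By Proposition~\ref{complete}(a) and \eqref{fisher}, $\ip{s,f}=\ip{s,m}$ for all $s\in\cC^\perp$. So $s^*$ is also the projection of $f$ on $\cC^\perp$. This gives the inequalities. It also shows that $\|x'f\|^2=x'\Xi x$ if and only if $x'f\in\cC^\perp$.

For Gaussian $P$ we have $\cov(z_tz_{t'}',e_u)=-\Phi(u)(\Gamma u)_t(\Gamma u)_{t'}'$. Summing, we get
\[
\ip{\tfrac12F[\Gamma^{-1}\Gamma^{(i)}\Gamma^{-1}],h}=\partial\E h/\partial\sigma_i
\]
for $h=e_u$, where the derivative is taken within the Gaussian family. Differentiation in $u$ extends this to linear and quadratic $h$. The restrictions \eqref{restr}, $\E z_0=0$ and $\E g=0$ hold for all $\sigma$, so the QML expansion is orthogonal to $\cC$.

Conversely, suppose that the $\Theta_1$ block vanishes for one of the two estimators. We prove that $P$ is Gaussian. By \eqref{inverse}, the asymptotic covariances for $\Sigma_\xi\Sigma_\epsilon^{-1}$ agree as well. Take $w\ne0$ and $\delta>0$ with $\Sigma_\xi w=\delta\Sigma_\epsilon w$, and define $x$ by
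\[
x'\,d\sigma=w'\,d(\Sigma_\xi\Sigma_\epsilon^{-1})\,\Sigma_\epsilon w=w'(d\Sigma_\xi-\delta\,d\Sigma_\epsilon)w .
\]
Then $x'f=F[M]\in\cC^\perp$.

Our first example of a balanced pair has $c_R=(e_u-\Phi(u))(e_{\tilde u}-\Phi(\tilde u))$, where $u$ and $\tilde u$ are at least three dates apart. Differentiating at $\tilde u=0$ shows that $F[M]$ is orthogonal to $(e_u-\Phi(u))z_j$ whenever $j$ lies at least three dates before or after the support of $u$. The two factors depend on disjoint sets of noises. Expanding $F[M]$ in the noises therefore gives
\[
0=\ip{F[M],(e_u-\Phi(u))z_j}=2\sum_{t,t'}\Gamma_{j-t'}M_{t'-t}\,\E[z_te_u].
\]
So $\Gamma M\pi_u$ is a Laurent polynomial, where $\pi_u(L)=\sum_t\E[z_te_u]L^t$.

Take $u$ supported at date $0$ and differentiate at $u=0$. We find that $\Gamma M\Gamma$ involves only the powers $L^j$ with $|j|\le2$. As it is rational in $p$, it is affine in $p$, and so $M$ has the form \eqref{qmlform}. Since $\Gamma^{-1}\Sigma_\epsilon w=w/(p+\delta)$, uniqueness gives
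\[
M=\frac{\alpha_0+\alpha_1p}{(p+\delta)^2}\,ww',\qquad\text{where}\quad\oint\frac{\alpha_0+\alpha_1p}{(p+\delta)^2}=1,\quad\oint\frac{p(\alpha_0+\alpha_1p)}{(p+\delta)^2}=-\delta .
\]
These two equations are solvable, as their matrix is a nonsingular Gram matrix. They imply $\oint(\alpha_0+\alpha_1p)/(p+\delta)=0$, so $\alpha_0+\alpha_1p$ is not a multiple of $p+\delta$. Because $\Gamma M\pi_u$ is a Laurent polynomial, $w'\pi_u(r)=0$ at each of the four distinct roots $r$ of $p(r)+\delta=0$.

Let $K=\log\varphi$ near $0$, and let $K_r=w'[(1-2r)\nabla_aK+r^2\nabla_bK]$, where $v=(a,b)$. For small $u$ supported on $\{0,1,2\}$ we have $\E[Y_te_u]=-i\Phi(u)\nabla K(v_t(u))$. Hence $w'\pi_u(r)=0$ becomes
\[
\sum_tr^tK_r(v_t(u))=0 .
\]
The mixed derivative in $u_0,u_2$ gives $\nabla_a\nabla_bK_r=0$ near $0$. The mixed derivative in $u_0,u_1$ then gives $\nabla_a^2K_r=0$, and the second derivative in $u_2$ gives $\nabla_b^2K_r=0$. So $K_r$ is linear near $0$.

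The ratio $(1-2r)/r^2$ takes at least two values on the four roots. Thus $w'\nabla_aK$ and $w'\nabla_bK$ are both linear. The vectors $w$ span $\R^d$, so $K$ is quadratic near $0$, and $P$ is Gaussian.
\end{proof}

\section{Efficient estimation through aggregation}\label{sec:est}
The estimator is a sample version of the projection that defines $s^*$. Enumerate as $R_1,R_2,\dots$ the balanced pairs with rational entries and supports in the positive integers. Let $k=\max(4,\lceil\log N\rceil)$. Retain those $R_j$, $j\le k$, whose lists have length at most $k$ and whose sequences are supported in $\{1,\dots,k\}$. Each pair is retained for all large $N$.

Shift $m$, $z_0$ and $g$ so that they depend on $z_1,\dots,z_4$. For a function $h$ of $z_1,\dots,z_k$, let $\bar h$ be the average of $h_0,\dots,h_{N-k}$. Let $c$ be the vector formed by the entries of $z_0$ and $g$ and the real and imaginary parts of the retained $c_R$. The procedure has four steps.
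\begin{enumerate}
\item For each sequence $u$ in a retained pair, compute $\hat\Phi(u)=\bar e_u$. This involves only the scalar aggregate $\sum_ju_j'z_{t+j}$. Collect in a vector $\hat\rho$, ordered like $c$, the sample means of $z_0$ and $g$ and the left-hand sides of \eqref{restr} evaluated at $\hat\Phi$.
\item Replace $\Phi$ by $\hat\Phi$ in \eqref{cR}. Estimate
\[
G=\ip{c,c'}+k^{-1}I,\qquad H=\ip{c,m'}
\]
by matrices $\hat G,\hat H$, in which each bracket is replaced by the sum of the sample cross-covariances at lags $|j|\le k+1$. When both variables are entries of $m$ or $g$, use only $|j|\le5$.
\item Set
\[
\hat\sigma=\bar m-\hat H'\hat G^{-1}\hat\rho .
\]
If $\hat G$ is singular, or the correction has norm larger than $N^{-1/4}$, set $\hat\sigma=\bar m$ instead.
\item In the two estimated covariance matrices, raise to $1/N$ any eigenvalue below $1/N$. Compute $\hat\vartheta$ from \eqref{reduced}.
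\end{enumerate}
The procedure requires neither numerical optimization nor density estimation.

By a \emph{loss} we mean a bounded continuous function $\ell\ge0$ whose sublevel sets are convex and symmetric about $0$. For an estimator $T_N=T_N(z_1,\dots,z_N)$, let
\[
\mathcal R_N(T_N,r)=\sup_{Q\in\cP,\ W_4(Q,P)<r}\E_Q\,\ell\bigl(\sqrt N\,(T_N-\vartheta(Q))\bigr).
\]
Our main result is the following.

\begin{Theorem}\label{main}
In model \eqref{model}, the estimator $\hat\vartheta$ of $(\Theta_1,\Theta_2,\Omega)$ is consistent. Suppose moreover that the noises have finite fourth moments, and let $V=V(P)$ be given by \eqref{bound}.
\begin{enumerate}
\item[(i)] $\sqrt N(\hat\vartheta-\vartheta)\to\mathcal N(0,V)$ in law.
\item[(ii)] $V\le V_{\rm META}$ and $V\le V_{\rm QML}$. If $P$ is Gaussian, $V=V_{\rm QML}$. If $P$ is not Gaussian, neither inequality is an equality, even for the block of $\Theta_1$ alone.
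\item[(iii)] If $P$ satisfies {\rm(C1)}, then for every loss and every sequence of estimators
\[
\lim_{r\downarrow0}\liminf_{N\to\infty}\mathcal R_N(T_N,r)\ge\int\ell\,d\mathcal N(0,V).
\]
\item[(iv)] If $P$ satisfies {\rm(C2)}, then for every loss
\[
\lim_{r\downarrow0}\limsup_{N\to\infty}\mathcal R_N(\hat\vartheta,r)\le\int\ell\,d\mathcal N(0,V).
\]
\end{enumerate}
In particular, $\hat\vartheta$ is locally asymptotically minimax at every $P\in\cP$ satisfying {\rm(C1)} and {\rm(C2)}.
\end{Theorem}

The proof is given in Section~\ref{sec:proof}.

\begin{Remark}\label{indep}
Suppose that $\epsilon_t$ and $\xi_t$ are known to be independent. Call a pair balanced if the two lists have the same nonzero vectors $u_t-2u_{t+1}+u_{t+2}$ and, separately, the same nonzero vectors $u_t$, with multiplicity. Omit $g$ from $\cC$ and from the procedure. Then Theorem~\ref{main} holds for the resulting estimator and bound, with $\cP$ restricted to independent noises. The changes to the proof are listed at the end of Section~\ref{sec:proof}.
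\end{Remark}

\subsection{Trend extraction}
The estimated covariances are positive definite by construction. They can therefore be used to decouple and filter the system as in Poloni \& Sbrana (2015). Apart from the strict improvement in (ii), the proof of Theorem~\ref{main} uses only that $\vartheta$ is a continuously differentiable function of $\sigma$. The other statements thus apply also to the signal-noise matrix $\Sigma_\xi\Sigma_\epsilon^{-1}$, and to any finite set of coefficients of the trend filter $\Sigma_\xi\Gamma(L)^{-1}$. For the signal-noise matrix the strict improvement holds as well, by \eqref{reduced} and \eqref{inverse}.

\section{The size of the gain: an example}
The loss from using the Gaussian likelihood is not bounded by any constant factor. This is so already for one series, where META and QML coincide, and for any value of the signal-noise ratio.

\begin{Proposition}
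Let $d=1$ and $\delta>0$. Under $P^\tau$, let $\epsilon_0$ and $\xi_0/\sqrt\delta$ be independent, each with law $\frac12\mathcal N(-1,\tau^2)+\frac12\mathcal N(1,\tau^2)$. As $\tau\to0$ we have $V(P^\tau)\to0$, while the asymptotic variance of the META estimator of $\Theta_1$ has a positive limit.
\end{Proposition}

\begin{proof}
The META variance is continuous on $\cP$. It is a positive multiple of $\|F[M]\|^2$, with $M$ as in the proof of Proposition~\ref{compare}. This $M$ is not constant, because it is nonzero and $\oint M(p+\delta)=0$. The products $\xi_t\xi_{t'}$, $t\ne t'$, are uncorrelated with the other terms of $F[M]$. At $\tau=0$ they contribute $4\delta^2\sum_{j\ge1}M_j^2>0$.

By upper semicontinuity it remains to prove $\Xi(P^0)=0$. That is, we must show that $\dot\sigma=\ip{s,m}=0$ for all $s\in\cC^\perp$ when $\epsilon_0=\pm1$ and $\xi_0=\pm\sqrt\delta$.

Expand a quadratic form in the $z_t$ in terms of the noises, and call the terms involving a single date its \emph{diagonal part}. The form $q=-\frac12z_1(z_0+2z_{-1})$ has diagonal part $\epsilon_0^2$. The forms $z_0z_2$ and $z_2^2-4q_1-q_2$, where $q_1,q_2$ are shifts of $q$, have diagonal parts $\epsilon_0\zeta_0$ and $\zeta_0^2$. So there are forms $q^{(1)},q^{(2)}$ in $z_{-1},\dots,z_3$ with diagonal parts $\epsilon_0^2$ and $\xi_0^2$. Apply the differential operator $q^{(j)}(\partial_u)$ to \eqref{additive}. Only the term $t=0$ survives, and therefore
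\begin{equation}\label{tilt}
q^{(j)}(\partial_u)\Lambda(u)=-\dot\sigma_j\qquad\text{for small $u$ with }v_0(u)=0 .
\end{equation}

Let $u^*_t=(t-1)^3-1$ for $-3\le t\le5$, and $u^*_t=0$ otherwise. For $|t|\le3$, the coefficients of $\epsilon_t$ and $\xi_t$ in $x=\sum_tu_t^*z_t$ are $6t$ and $(t+1)^3-1$. Both vanish at $t=0$, and neither vanishes for $0<|t|\le3$. The noises are bounded, so $\Phi$ and $\dot\Phi$ are entire. By analytic continuation along multiples of $u^*$, \eqref{tilt} holds at $u=-i\lambda u^*$ for every real $\lambda$; note that $\Phi>0$ at these points.

Let $S$ represent $s$ on functions of $z_{-3},\dots,z_5$, as in \eqref{riesz}. Let $\E_{h,\lambda}$ be the expectation under the law with density proportional to $(1+hS)e^{\lambda x}$, for small $h$. Second derivatives of a logarithmic Laplace transform are covariances, so the continued identity reads
\[
\dot\sigma_j=\frac{\partial}{\partial h}\Big|_{h=0}\E_{h,\lambda}\,q^{(j)}(z-\E_{h,\lambda}z).
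\]
The probability space is finite, and we may let $\lambda\to\infty$. This amounts to conditioning on $x$ being maximal. The variables $Y_t$ with $0<|t|\le3$ become constants, while at $h=0$ the law of $Y_0$ is unchanged. The expression being differentiated becomes the variance of $\epsilon_0$ or $\xi_0$. These variables have constant squares and means $O(h)$, so the derivative is zero.
\end{proof}

\section{Conclusions}
In the multivariate smooth-trend model, the Gaussian likelihood leaves information unused whenever the noises are not Gaussian. A regression on identities between characteristic functions of scalar aggregates gives a better estimator under the assumptions made for META. Under (C1) and (C2), no further improvement is possible in the local minimax sense.

The results are asymptotic, for fixed dimension and positive definite covariances. The rule for adding restrictions was chosen to keep the proofs simple, and we make no claim about its performance in samples of moderate size. Selecting the most useful restrictions in such samples, and allowing for common trends, are left open.

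\section{Proof of Theorem 1}\label{sec:proof}
Consistency follows from the law of large numbers for $\bar m$, since the correction has norm at most $N^{-1/4}$. Part (ii) is Proposition~\ref{compare}. The first lemma gives parts (i) and (iv).

\begin{Lemma}\label{upper}
Let $P\in\cP$. Let the data be generated by $P_N\in\cP$, where either $P_N=P$ for all $N$, or $P_N\to P$ and $P$ satisfies {\rm(C2)}. Every subsequence has a further subsequence along which $\sqrt N(\hat\sigma-\sigma(P_N))\to\mathcal N(0,\Xi^*)$ in law, for some $\Xi^*\le\Xi(P)$. In the first case $\Xi^*=\Xi(P)$.
\end{Lemma}

\begin{proof}
Expectations, brackets and the variables $c_R$ refer to $P_N$. The letter $C$ denotes constants, and $c$ has $O(k)$ entries.

Let $\mathcal B$ be the space of matrices $B$ such that $\xi_0'B\epsilon_0$ is $P$-almost surely a linear function of $\xi_0$. Under (C2), $\mathcal B=\{0\}$. For $B\in\mathcal B$, the variable $\tr(B'g)$ has a finite fourth moment under $P$, since its other terms are products of independent noises. An orthogonal change of the coordinates of $g$ does not affect $\hat\sigma$, so we use coordinates adapted to $\mathcal B\oplus\mathcal B^\perp$. Call the coordinates in $\mathcal B^\perp$ \emph{heavy}, and let $\iota'$ be the matrix that selects them from $c$. Their number is fixed. Their squares, and those of the entries of $m$, are uniformly integrable under the laws $P_N$. All other entries of $c$ have fourth moments $O(k^4)$.

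We first bound $G$ from below. For a function $h$ of finitely many $z_t$, put $h^\flat(y)=\sum_t(\E[h\mid Y_t=y]-\E h)$. The long-run covariance of $h$ and $h^\flat(Y_0)$ is $\E h^\flat(Y_0)^2$, so the Cauchy-Schwarz inequality gives $\|h\|^2\ge\E h^\flat(Y_0)^2$. We have $z_0^\flat=\xi$ and $g^\flat=\xi\epsilon'$. Also
\[
e_u^\flat(y)=\sum_t\bigl(e^{iv_t(u)'y}-\varphi(v_t(u))\bigr)\prod_{t'\ne t}\varphi(v_{t'}(u)),
\]
so balance implies $c_R^\flat=0$. By the definition of $\mathcal B$ and the convergence of moments, there is $\kappa>0$ such that $\min_b\E(\xi_0'b+\xi_0'B\epsilon_0)^2\ge\kappa|B|^2$ for $B\in\mathcal B^\perp$ and large $N$. Hence
\begin{equation}\label{Glower}
G\ge\kappa\iota\iota'+k^{-1}I,\qquad\iota'G^{-1}\iota\le\kappa^{-1}I,\qquad G^{-1}\le kI .
\end{equation}
Moreover $H'G^{-1}H\le\ip{m,m'}$, which is bounded.

Call a random matrix \emph{small} if its norm is $O_P(k^CN^{-1/4})$. The largest error $|\hat\Phi-\Phi|$ over the retained sequences is $O_P(k^CN^{-1/2})$. So the use of $\hat\Phi$ in Step~2 has a small effect, and Taylor's formula gives $\hat\rho=\bar c+O_P(k^C/N)$.

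If at least one of two variables has a fourth moment $O(k^4)$ and the other is an entry of $m$ or $c$, their product has a moment of order $4/3$ that is $O(k^C)$. Split each sum of such products into $O(k)$ sums of independent terms. The inequality $\E|\sum X_j|^{4/3}\le2\sum\E|X_j|^{4/3}$ for independent centered variables (von Bahr \& Esseen (1965)) shows that the error in the estimated bracket is small. The remaining brackets involve a fixed number of variables and lags, and their errors are $o_P(1)$ by uniform integrability. Thus
\[
\hat G=G+\iota\,o_P(1)\,\iota'+\text{small},\qquad\hat H=H+\iota\,o_P(1)+\text{small}.
\]

Let $W=G^{-1}H$ and $\hat W=\hat G^{-1}\hat H$. By \eqref{Glower}, $G^{-1/2}\hat GG^{-1/2}=I+o_P(1)$ and $G^{-1/2}\hat H=O_P(1)$. So $G^{1/2}\hat W$ and $\iota'\hat W$ are $O_P(1)$. Similarly $\iota'W=O(1)$ and $W=O(\sqrt k)$. From $G(\hat W-W)=(\hat H-H)-(\hat G-G)\hat W$ we get
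\[
\hat W-W=G^{-1}\iota\,o_P(1)+\text{small}.
\]
For large $N$ we have $\var(\sqrt N\bar c)=\ip{c,c'}+O(k^C/N)\le G$. Hence $\iota'G^{-1}\sqrt N\bar c=O_P(1)$, and
\begin{equation}\label{linear}
\sqrt N\bigl(\bar m-\hat W'\hat\rho-\sigma(P_N)\bigr)=\sqrt N\bigl(\bar m-\sigma(P_N)-W'\bar c\bigr)+o_P(1).
\end{equation}

Let $\Xi_N$ be the long-run covariance of $m-W'c$. The vector $Wx$ minimizes $\|x'm-w'c\|^2+|w|^2/k$ over $w$. Comparing with any fixed finite combination of the rational generators of $\cC$ gives $\limsup x'\Xi_Nx\le x'\Xi(P)x$. If $P_N=P$, then also $\Xi_N\ge\Xi(P)$. Pass to a subsequence along which $\Xi_N\to\Xi^*$.

The entries of $m$ and the heavy coordinates have bounded coefficients in \eqref{linear}. Truncating them at level $k$ and recentering changes the normalized sum by $o(1)$ in $L^2$. The summands are then $(k+1)$-dependent, with fourth moments $O(k^C)$. Group them in blocks of length $\lfloor\sqrt N\rfloor$ separated by gaps of length $k+1$. The gaps contribute variance $O(k^CN^{-1/2})$. The normalized block sums are independent, and their fourth moments add up to $O(k^CN^{-1/2})$. By Lyapunov's theorem, \eqref{linear} converges in law to $\mathcal N(0,\Xi^*)$.

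In particular the correction is $O_P(N^{-1/2})$. So the safeguards in Steps 3 and~4 are inactive with probability tending to one.
\end{proof}

Part (i) follows by the delta method. If (iv) failed, there would be laws $P_N\to P$ whose risks exceed the bound by a fixed amount along a subsequence. By Lemma~\ref{upper}, a further subsequence of these risks tends to $\int\ell\,d\mathcal N(0,J\Xi^*J')$. This is a contradiction, since by Anderson's inequality $\int\ell\,d\mathcal N(0,X)$ is nondecreasing in the matrix $X$.

We turn to (iii). The formal derivatives of Proposition~\ref{complete} need not come from scores at $P$. We show that they do at suitable laws close to $P$. Write $\cZ_n$ for the $\sigma$-field of $z_1,\dots,z_n$, and $\Xi=\Xi(P)$.

\begin{Lemma}\label{scores}
Let $P\in\cP$ satisfy {\rm(C1)}. Every neighborhood of $P$ contains a law $Q\in\cP$ with a continuous positive density and the following property. There is a vector $\psi$ of functions in $L^2(Q)$ such that, for all vectors $x$ and all $n$,
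\begin{gather}
\E_Q\psi(Y)=0,\qquad\E_Q[\psi(Y)Y']=0,\qquad\E_Q[x'\psi(Y)\,YY']=\Sigma_Y(\Xi x),\label{moments}\\
\var_Q\E_Q\Bigl[\sum_{t=-1}^n\psi(Y_t)\Bigm|\cZ_n\Bigr]\le(n+2)\,\Xi .\label{info}
\end{gather}
\end{Lemma}

\begin{proof}
Call a law \emph{symmetric} if it is invariant under $(\epsilon,\xi)\mapsto(\pm\epsilon,\pm\xi)$. Convolution with a symmetric law having fourth moments maps $\cP$ into itself. Let $\omega$ be a symmetric law whose characteristic function $\hat\omega$ is smooth and compactly supported. For instance, take as density the normalized square of the Fourier transform of a smooth bump that is radial in $(\epsilon,\xi)$. By scaling, its fourth moment can be made arbitrarily small.

Let $\dot\varphi_j$ be given by Proposition~\ref{complete} for $s=s_j^*$. The corresponding $\dot\sigma$ is the $j$-th column of $\Xi$. The product $\dot\varphi_j\hat\omega$ belongs to $\cA$, so it is the transform of a real signed measure $\chi_j$ with $\int(1+|y|^2)\,d|\chi_j|<\infty$. Add a unit mass at $0$ to $\sum_j|\chi_j|/(1+|y|^2)$, then symmetrize and normalize. The resulting law $\lambda$ has a finite fourth moment, and $|\chi_j|\le C(1+|y|^2)\lambda$. In particular
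\[
\int(d\chi_j/d\lambda)^2\,d\lambda\le C\int(1+|y|^2)\,d|\chi_j|<\infty .
\]
For $0<\tau<1$, let $\nu_0$ have density proportional to $\exp(-(|\epsilon|+|\xi|)/\tau)$, and put
\[
\nu=\nu_0*(1-\tau)\sum_{l\ge0}\tau^l\lambda^{*l},\qquad Q=P*\omega*\nu .
\]
The fourth moment of $\nu$ tends to $0$ with $\tau$. Choosing first $\omega$ and then $\tau$ makes $Q$ as close to $P$ as we wish. Its density $q$ is continuous and positive.

Identify $\nu$ with its density. We have $\lambda*\nu\le\nu/\tau$ and $\nu(y-x)\ge e^{-C|x|}\nu(y)$, so $\lambda*\nu\le Cq$. Define $\psi_j=(\chi_j*\nu)/q$. By the Cauchy-Schwarz inequality,
\[
\E_Q\psi_j^2\le C\int\frac{(\chi_j*\nu)^2}{\lambda*\nu}\le C\int(d\chi_j/d\lambda)^2\,d\lambda<\infty .
\]
The measure $\psi_jQ$ has transform $\dot\varphi_j\hat\omega\hat\nu$. Its expansion at $0$ gives \eqref{moments}.

Under $Q$ we can write $z=z^P+z^\circ$, where the two processes are independent and have noise laws $P$ and $\omega*\nu$. Let $S_n$ be the vector representing $s^*$ in \eqref{riesz}. For $u$ supported in $\{1,\dots,n\}$, formula \eqref{leibniz} gives
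\[
\E_Q\Bigl[e_u\sum_{t=-1}^n\psi_j(Y_t)\Bigr]=\dot\Phi_j(u)\prod_t(\hat\omega\hat\nu)(v_t(u))=\E\bigl[S_{n,j}(z^P)\,e_u(z)\bigr].
\]
By uniqueness of Fourier transforms, the conditional expectation in \eqref{info} equals $\E[S_n(z^P)\mid\cZ_n]$. Its variance is at most $\var S_n$, which is at most $(n+2)\Xi$ by \eqref{riesz}.
\end{proof}

Next we show that revealing the noises at both ends of a long block adds little information. This is a form of conditional ergodicity; see van Handel (2009) for general results of this type. We give a direct proof. Let $\cG_n$ be generated by $\cZ_n$ and $Y_{-1},Y_0,Y_{n-1},Y_n$, and put $\Delta_nh=\E[h\mid\cG_n]-\E[h\mid\cZ_n]$.

\begin{Lemma}\label{ends}
Let the noise law $Q\in\cP$ have a continuous positive density $q$. If $\psi$ is bounded and centered, then $\E\bigl(\Delta_n\sum_{t=-1}^n\psi(Y_t)\bigr)^2=o(n)$.
\end{Lemma}

\begin{proof}
Given $z=(z_1,\dots,z_n)$, the variables $\epsilon_{-1},\dots,\epsilon_n,\zeta_{n-1},\zeta_n$ have density proportional to
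\[
q(\epsilon_{n-1},\zeta_{n-1})\,q(\epsilon_n,\zeta_n)\prod_{t=-1}^{n-2}q(\epsilon_t,\;z_{t+2}-\epsilon_{t+2}+2\epsilon_{t+1}).
\]
Fix $l\ge2$ and let $n$ be large. For $0\le j\le l$ put $X_j=(\epsilon_{2j-1},\epsilon_{2j},\epsilon_{n-2j-1},\epsilon_{n-2j})$, and include $\zeta_{n-1},\zeta_n$ in $X_0$. Let $X_{l+1}$ collect the remaining, central $\epsilon_t$. Each factor above involves at most two consecutive $X_j$, so these form a Markov chain given $z$. The field $\cG_n$ is contained in the one generated by $z,X_0,X_1$.

Let $h$ be a function of $z$ and $X_{l+1}$ with $|h|\le1$. The martingale $\E[h\mid z,X_0,\dots,X_j]$ has the form $h^{(j)}(z,X_j)$. Its increments are orthogonal, so for some $1\le j<l$ we have $\E(h^{(j+1)}-h^{(j)})^2\le1/(l-1)$.

The conditional density of $(X_j,X_{j+1})$ has the form $\alpha_z(x)\Psi(x,y)\beta_z(y)$, where $\Psi$ is the product of the four factors that involve both groups. The function $\Psi$ is continuous and positive in $x$, $y$ and four of the $z_t$, and its form does not depend on $j$ or $n$. Let $(\tilde X_j,\tilde X_{j+1})$ be a conditionally independent copy given $z$. Let $E$ be the event that $X_j,X_{j+1},\tilde X_j,\tilde X_{j+1}$ and these four $z_t$ have norm at most $r$. Its complement has probability at most $C/r^2$. On $E$,
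\[
\Psi(x,y)\Psi(\tilde x,\tilde y)\le C_r\,\Psi(x,\tilde y)\Psi(\tilde x,y),
\]
with $C_r$ depending only on $r$ and $q$. Exchanging $y$ and $\tilde y$ in the integral therefore gives
\[
\E\bigl[1_E\,(h^{(j)}(z,X_j)-h^{(j+1)}(z,\tilde X_{j+1}))^2\bigr]\le C_r/(l-1).
\]
Without the indicator, the left-hand side is at least $\E\var(h^{(j)}\mid z)$ by conditional independence, and this is at least $\E(\Delta_nh)^2$. Hence
\[
\E(\Delta_nh)^2\le\gamma_l:=\inf_{r>0}\Bigl(\frac{C_r}{l-1}+\frac{4C}{r^2}\Bigr),\qquad\text{and }\gamma_l\to0\text{ as }l\to\infty .
\]

All but $O(l)$ of the terms $\psi(Y_t)$ are functions of $z$ and $X_{l+1}$. Their sum divided by $\sqrt n$ has a bounded fourth moment, so clipping it to $[-b,b]$ changes it by at most $C/b$ in $L^2$. Since $\Delta_n$ is a contraction in $L^2$,
\[
\limsup_n\ n^{-1/2}\Bigl\|\Delta_n\sum_t\psi(Y_t)\Bigr\|_{L^2}\le b\sqrt{\gamma_l}+C/b .
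\]
Let $l\to\infty$ and then $b\to\infty$.
\end{proof}

We can now prove (iii). Fix $r,\gamma>0$, and take $Q$ and $\psi$ from Lemma~\ref{scores} with $W_4(Q,P)<r$. Conditions \eqref{moments} define a closed affine subspace of finite codimension in $L^2(Q)$, so bounded functions are dense in it. Choose a bounded $\tilde\psi$ in this subspace close enough to $\psi$, and then $n$ large. By \eqref{info} and Lemma~\ref{ends},
\[
\mathcal I_n:=\var_Q\E_Q\Bigl[\sum_{t=-1}^n\tilde\psi(Y_t)\Bigm|\cG_n\Bigr]\le(n+2)(\Xi+\gamma I).
\]
For small $h$, the law $Q_h=(1+h'\tilde\psi)Q$ lies in $\cP$ within distance $r$ of $P$, and $\sigma(Q_h)=\sigma(Q)+\Xi h$.

Divide the noises $Y_{-1},Y_0,\dots$ into consecutive blocks of length $n+2$, and keep the first $\lceil(N+2)/(n+2)\rceil$ blocks. In each block, observe the first two noises, the last two noises, and the $n$ values $z_t$ determined by the block. A value $z_t$ that straddles two blocks is a function of observed noises. So this experiment contains $z_1,\dots,z_N$, and it consists of i.i.d.\ observations.

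The likelihood ratio of one block is $\E_Q[\prod_t(1+h'\tilde\psi(Y_t))\mid\cG_n]$. This is a polynomial in $h$ with bounded coefficients. The block model is therefore differentiable in quadratic mean at $h=0$, with information $\mathcal I_n$. Add to each block an independent $\mathcal N(X^{1/2}h,I)$ observation, with $X=(n+2)(\Xi+\gamma I)-\mathcal I_n$. For the parameters $h/\sqrt N$, the enlarged experiments are locally asymptotically normal with information $\Xi+\gamma I$.

We use the H\'ajek-Le Cam minimax theorem (van der Vaart \& Wellner (1996), Theorem~3.11.5). It states that in such experiments, with invertible information $\mathcal J$ and a parameter with derivative $D$, the lower limit of the maximal local risk of any sequence of estimators is at least $\int\ell\,d\mathcal N(0,D\mathcal J^{-1}D')$. Here $D=J_Q\Xi$, where $J_Q$ is the Jacobian at $\sigma(Q)$. Hence
\[
\liminf_N\mathcal R_N(T_N,r)\ge\int\ell\,d\mathcal N\bigl(0,\ J_Q\,\Xi(\Xi+\gamma I)^{-1}\Xi\,J_Q'\bigr).
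\]
Letting $\gamma\to0$ and $Q\to P$ proves (iii), and completes the proof of Theorem~\ref{main}. \qed

\medskip
It remains to justify Remark~\ref{indep}. For independent noises $\varphi(a,b)=\varphi_\epsilon(a+b)\varphi_\xi(b)$, so \eqref{restr} holds for the larger family of balanced pairs. In Proposition~\ref{complete}, use one set of free generators for each noise. This gives $\dot K(a,b)=\dot K_\epsilon(a+b)+\dot K_\xi(b)$, a form that both modifications of $\dot K$ preserve. The off-diagonal block of $\dot\Sigma$ then vanishes without the use of $g$, and
\[
\dot\varphi(a,b)=\dot\varphi(a+b,0)\,\varphi_\xi(b)+\varphi_\epsilon(a+b)\,\dot\varphi(-b,b).
\]
Proposition~\ref{compare} and Lemma~\ref{ends} are unchanged. In Lemma~\ref{upper} there are no heavy coordinates, so \eqref{Glower} is immediate. In Lemma~\ref{scores}, apply the construction to each marginal, with the functions $\dot\varphi(a,0)$ and $\dot\varphi(-b,b)$. This gives a product law $Q$ and $\psi=\psi_\epsilon(\epsilon)+\psi_\xi(\xi)$. In the last step, approximate the two summands separately, and let $Q_h$ be the product of the two perturbed marginals.

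\end{document}
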